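# Limits of Channel-Bounding Reductions for Programs with Dataless Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is *existentially $k$-bounded* if each of its executions can be reordered so that no channel holds more than $k$ messages. Farzan and Vandikas conjectured that every such program has a $k$-bounded contextual reduction whose soundness is provable in linear arithmetic. We determine how much of this is true for finite-state threads that exchange dataless messages, under reorderings that respect program order. With one sender and one receiver per channel, the conjecture holds. With several senders and one receiver, a bounded contextual reduction always exists, but its bound can be exponential in the program size. With one sender and two receivers there may be none. A finite variant of this example refutes the conjecture, and the theorem preceding it, in their printed generality.

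We then prove lower bounds for *every* sound method that certifies channel bounds by such reorderings. Each method certifies only exponential bounds for some existentially 1-bounded programs with one receiver per channel. It certifies no bound at all for some existentially 1-bounded program with unrestricted sharing.

## 1 Introduction

A proof about a program with unbounded channels has to describe what may be in transit. If every execution can be rearranged so that few messages are in transit, it is enough to prove the rearranged executions correct, and the description becomes finite. Programs that allow this with at most $k$ messages per channel are called *existentially $k$-bounded* [7, 8].

Farzan and Vandikas [6] introduced *contextual reductions* (C-reductions), a class of rearrangements that a verifier can search while it searches for a proof. As evidence for the strength of the class, their Theorem 6.1 states that every existentially $k$-bounded program has a contextual reduction containing only $k$-bounded traces. That reduction uses the largest sound independence relation, which their verifier cannot always certify. They conjecture that a smaller relation, with a soundness proof in linear integer arithmetic (LIA), is enough [6, Section 6.2].

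Is the conjecture true? If the bound $k$ cannot be kept, how much is lost? Could a better class of reductions avoid the loss?

The answers depend on which threads share a channel. As in [6], messages carry no data. We consider finite-state threads, executions that start and end with empty channels, and reorderings that respect the order within each thread. The table gives the best guaranteed channel bound for existentially 1-bounded programs of size at most $s$. A *certification scheme* is any sound method whose claims of existential boundedness can be enumerated.

| Threads on each channel | C-reductions | Best certification scheme |
|---|---|---|
| one sender, one receiver | $1$ | $1$ |
| many senders, one receiver | $2^{\Theta(s)}$ | $2^{\Theta(s)}$ |
| one sender, many receivers | no finite bound | $2^{\Theta(s)}$ |
| unrestricted | no finite bound | no finite bound |

In the last column, the constant in the lower bounds depends on the scheme. The contributions are as follows.

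- We prove the conjecture for point-to-point channels (Section 4.2).
- For programs with one receiver per channel, we construct a bounded C-reduction with an LIA soundness proof (Section 4.3). For three threads its bound is optimal in the worst case up to a constant factor (Section 5.1).
- We give a three-thread, existentially 1-bounded program with no bounded C-reduction. One variant refutes the theorem and conjecture of [6] as printed. Another, with two integer variables, has no C-reduction with an LIA safety proof (Sections 5.2 and 5.3).
- We show that no certification scheme avoids the exponential loss, or the total loss under unrestricted sharing (Section 6). Thus, with one receiver per channel, C-reductions are optimal among all such methods up to the constant in the exponent.

## 2 Motivating Examples

Write ${!}c$ for a send on channel $c$ and ${?}c$ for a receive. Roughly, a C-reduction acts as a scheduler that sees the history and the next statement of each thread. Existential boundedness allows a scheduler that sees the whole future. Two programs show the difference.

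The first, $\mathsf{Merge}_M$, has two senders and one receiver:

$$
\text{senders 1 and 2:}\quad ({!}e)^M\,(\varepsilon+{!}f)
\qquad\qquad
\text{receiver:}\quad ({?}e)^M\;{?}f\;({?}e)^M .
$$

If the channels end up empty, exactly one sender sends on $f$. Running that sender first, in lockstep with the receiver, keeps at most one message in transit. But the senders look alike for $M$ steps. If the wrong one finishes first, the receiver waits for $f$ while $M$ messages pile up.

Here the damage is limited by how far the threads can count. We will see that this is always so when each channel has one receiver. The second program, $\mathsf{Ticket}$, has two receivers:

$$
\text{boss:}\quad {!}d\;{!}t\;({!}e)^*\;{!}t
\qquad\qquad
\text{workers 1 and 2:}\quad {?}t\,\big(\varepsilon+{?}d\,({?}e)^*\big).
$$

A worker needs a ticket $t$ to start. Exactly one worker takes $d$ and becomes the consumer of the stream on $e$. If the consumer gets the first ticket, it can run in lockstep with the boss. Otherwise the whole stream is buffered before it starts. The roles are revealed only after the ticket is taken, so one wrong choice costs an unbounded amount.

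## 3 Background

### 3.1 Programs and Channel Bounds

A *program* $P$ consists of threads $T_1,\dots,T_n$. Each $T_i$ is a nonempty regular language over statements ${!}_ic$ and ${?}_ic$, given by a possibly nondeterministic finite automaton. We omit the thread index when it is clear. The size $|P|$ is the total number of states and transitions.

A state assigns a natural number, its *load*, to each channel of $P$. A send increments the load. A receive blocks at zero and otherwise decrements it. We write $[\![u]\!]$ for the relation on states defined by a word $u$, and $u|_i$ for the projection of $u$ to thread $i$.

A *run* is a word $u$ that is feasible from empty channels and in which each $u|_i$ is a prefix of a word of $T_i$. Its *configuration* consists of the resulting loads and the derivatives $(u|_i)^{-1}T_i$. The configuration depends only on the projections of the run, and it determines the possible continuations. There are at most $2^{|P|}$ tuples of derivatives.

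Let $\mathrm{Tr}(P)$ be the shuffle of the threads. An *execution* is a run in $\mathrm{Tr}(P)$ that ends with empty channels, and $\mathrm{Ex}(P)$ is the set of executions.

Two runs are *equivalent*, written $u\sim v$, if one can be turned into the other by swapping adjacent statements of different threads, with every intermediate word a run. For $k\ge1$, a run is *$k$-bounded* if no load exceeds $k$ after any prefix. A program is *existentially $k$-bounded* if every execution is equivalent to a $k$-bounded one.

Each such swap preserves the semantics and the continuations of the prefix ending with the swapped pair. On executions, $\sim$ is therefore the equivalence of [6] restricted to swaps between threads. The printed statements in [6] concern all traces of an arbitrary language over statements without thread indices. Proposition 4.4 and Corollary 5.3 address those conventions.

A program has *single receivers* if at most one thread receives from each channel, and *single senders* if at most one thread sends on each channel. It is *point-to-point* if both hold. A thread may send to itself.

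### 3.2 Contextual Reductions

We recall the definitions of [6]. A *contextual independence relation* $\mathcal I$ assigns to each word $\sigma$ an irreflexive relation $\mathcal I(\sigma)$ on statements.

- $\mathcal I$ is *sound* if $(a,b)\in\mathcal I(\sigma)$ implies $[\![\sigma ab]\!]\subseteq[\![\sigma ba]\!]$.
- A language $X$ is *closed* under $\mathcal I$ if $\sigma ab\tau\in X$ and $(a,b)\in\mathcal I(\sigma)$ imply $\sigma ba\tau\in X$.

An *exploration order* $O$ assigns a linear order $<_\sigma$ on statements to each word $\sigma$. Smaller statements are explored first. A word is *pruned* by $(\mathcal I,O)$ if it can be written as $\sigma a\rho b\upsilon$, where

$$
b<_\sigma a\qquad\text{and}\qquad (a',b)\in\mathcal I(\sigma\tau)\ \text{ for every prefix }\tau a'\text{ of }a\rho .
$$

If $\mathcal I$ is sound and $X$ is closed under it, the unpruned words of $X$ form a *C-reduction* of $X$.

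By a C-reduction of $P$ we mean one of $\mathrm{Tr}(P)$ or of $\mathrm{Ex}(P)$. It is *$K$-bounded* if all its executions are. If $\mathrm{Tr}(P)$ is closed under a sound relation, so is $\mathrm{Ex}(P)$. We prove upper bounds for $\mathrm{Tr}(P)$ and lower bounds for $\mathrm{Ex}(P)$, so they hold for either choice.

A finite set $\Pi$ of assertions defines an automaton. Its states are the assertions, its transitions are the valid Hoare triples, its initial state is *true*, and its final state is *false*. Its language is $\mathcal L(\Pi)$. Let $\mathrm{indep}_{a,b}$ be a statement with semantics $[\![ab]\!]\setminus[\![ba]\!]$. Then $\Pi$ is a *soundness proof* for $\mathcal I$ if

$$
\{\sigma\cdot \mathrm{indep}_{a,b} : (a,b)\in\mathcal I(\sigma)\}\subseteq\mathcal L(\Pi).
$$

A relation or order is *regular* if a finite automaton with outputs computes it.

Given a nonempty set $Z$ of words of equal length, its *least word* is built from left to right. After $\sigma$, choose the $<_\sigma$-least statement that can be continued to a word of $Z$.

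**Lemma 3.1.** *If $Z$ is closed under $\mathcal I$, its least word is not pruned by $(\mathcal I,O)$.*

*Proof.* If the least word were pruned as $\sigma a\rho b\upsilon$, moving $b$ left one position at a time would give $\sigma ba\rho\upsilon\in Z$. Since $b<_\sigma a$, this contradicts the choice of $a$. ∎

### 3.3 Persistence and Mirroring

With single receivers, one thread cannot disable another. The next lemma collects the standard consequences, in the style of Keller [9]. Write $u\le v$ if $u|_i$ is a prefix of $v|_i$ for every $i$.

**Lemma 3.2.** *Let $P$ have single receivers.*

1. *If $u\le v$ are runs that agree on the thread of $b$, and $ub$ is a run, then $vb$ is a run.*
2. *If $u\le v$ are runs, then $v\sim uu'$ for some $u'$. In particular, runs with the same projections are equivalent.*
3. *Let $\sigma$ be a run, $x$ a nonempty word, and $y$ a word with the same projections as $\sigma x$. Let $y'$ be the longest prefix of $y$ with $y'\le\sigma$, and let $b$ be the next statement of $y$. Then $y'$ and $\sigma$ agree on the thread of $b$, and $b$ is the first statement of that thread in $x$. If $y'b$ is a run, so is $\sigma b$.*

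*Proof.* (1) Only a receive $b={?}c$ can block. The run $v$ contains as many receives on $c$ as $u$, and at least as many sends.

(2) Use induction on $|u|$. For $u=u_0b$, the hypothesis gives $v\sim u_0\rho b\upsilon$, where $\rho$ contains no statement of the thread of $b$. For each prefix $\tau a$ of $\rho$, part (1) shows first that $u_0\tau b$ is a run, and then that $u_0\tau ba$ is a run. The latter has the same configuration as $u_0\tau ab$. So $b$ can be moved left across $\rho$.

(3) Let $j$ be the thread of $b$. Both $(y'b)|_j$ and $\sigma|_j$ are prefixes of $y|_j$, so maximality of $y'$ gives $y'|_j=\sigma|_j$. Hence $b$ is the first statement of $x|_j$. The last claim is (1). ∎

The *mirror* $P^r$ is obtained by reversing every thread and exchanging sends with receives. It has the same size as $P$. Mirroring is a bijection on executions that reverses the sequence of load vectors and preserves equivalence. So $P$ is existentially $k$-bounded if and only if $P^r$ is. Mirroring also exchanges single senders with single receivers. Hence executions with the same projections are equivalent in single-sender programs too.

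## 4 Bounded C-Reductions

### 4.1 An Independence Relation with a Linear Proof

To move a receive ahead of a send, we need only a lower bound on the load, and a lower bound can be tracked with finitely many values.

Fix $K\ge1$. Let $\nu_c(\sigma)\in\{0,\dots,K\}$ be a counter that starts at $0$, increases on ${!}c$ unless it equals $K$, and decreases on ${?}c$ unless it equals $0$. If $\sigma$ is a $K$-bounded run, $\nu_c(\sigma)$ is the load of $c$.

Let $\mathcal I_K(\sigma)$ contain all pairs of statements from different threads, except the pairs $({!}c,{?}c)$ with $\nu_c(\sigma)=0$. This relation is regular, and $\mathrm{Tr}(P)$ is closed under it.

**Lemma 4.1.** *$\mathcal I_K$ is sound. The assertions $c\ge j$, for channels $c$ and $1\le j\le K$, together with true and false, form a soundness proof for it.*

*Proof.* Identify $c\ge0$ with *true*. By induction on $\sigma$, the proof automaton can read $\sigma$ and reach $c\ge\nu_c(\sigma)$. The relation $[\![ab]\!]\setminus[\![ba]\!]$ is empty unless $(a,b)=({!}c,{?}c)$ for some $c$, and then it is enabled only at $c=0$. So each pair in $\mathcal I_K(\sigma)$ is sound, and $\mathrm{indep}_{a,b}$ leads to *false*. ∎

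With single receivers, this relation makes every unpruned word obey the exploration order.

**Lemma 4.2.** *Let $P$ have single receivers. Let $\sigma ax$ be unpruned by $(\mathcal I_K,O)$, where $\sigma$ is a $K$-bounded run. If $b$ is the first statement of its thread in $ax$ and $\sigma b$ is a run, then $a\le_\sigma b$.*

*Proof.* Suppose $b<_\sigma a$. Then $ax=a\rho b\upsilon$, where $a\rho$ contains no statement of the thread of $b$. If $b$ is a send, the word is pruned. If $b={?}c$, then $\nu_c(\sigma)\ge1$. Since $a\rho$ contains no receive on $c$, the counter stays positive along $a\rho$. Again the word is pruned. ∎

### 4.2 Point-to-Point Channels

For point-to-point programs it is enough to postpone sends on full channels. Let $O_k$ be a regular order that explores last the sends on channels with $\nu_c(\sigma)=k$, where the counters are capped at $k$.

**Theorem 4.3.** *If $P$ is point-to-point and existentially $k$-bounded, the C-reduction given by $(\mathcal I_k,O_k)$ is $k$-bounded. Its independence relation has an LIA soundness proof.*

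*Proof.* Suppose an unpruned execution $x$ is not $k$-bounded. Let $\sigma a$ be its shortest prefix that is not $k$-bounded, so $a$ sends on a channel of load $k$. Choose a $k$-bounded $y\sim x$, and take $y'$ and $b$ from Lemma 3.2(3). Then $\sigma b$ is a run.

If $b={!}c$, then $\sigma$ contains as many sends on $c$ as $y'$, because $c$ has one sender. It also contains at least as many receives. So the load of $c$ after $\sigma$ is at most its load after $y'$, which is less than $k$.

Thus $b$ is not a send on a full channel, and $b<_\sigma a$. This contradicts Lemma 4.2. Lemma 4.1 gives the soundness proof. ∎

The same reduction works when all traces are counted, as in [6]. There, a trace is $k$-bounded if all its prefixes that are feasible from empty channels have loads at most $k$.

**Proposition 4.4.** *Let $P$ be point-to-point. Suppose every word of $\mathrm{Tr}(P)$ can be turned into a $k$-bounded trace by swaps between different threads that are sound in both directions. Then every word of $\mathrm{Tr}(P)$ unpruned by $(\mathcal I_k,O_k)$ is $k$-bounded.*

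*Proof.* Consider the counters $\nu_c$ without the upper cap. They give the loads after a word that is started in the least state from which it is feasible. Call an occurrence of ${?}c$ *starved* if this counter is zero just before it.

A swap of ${!}c$ and ${?}c$ is sound in both directions only if the counter is positive before the pair. Every other swap between threads involves different channels. So the permitted swaps do not change which occurrences are starved.

Take $x,\sigma,a,y,y',b$ as in the previous proof, with $\sigma a$ a run. No receive in $\sigma$ is starved, so $y'$ is a run. If $b$ is not starved, $y'b$ is a run and the previous proof applies. If $b={?}c$ is starved, the part of $x$ between $\sigma$ and $b$ contains no receive on $c$, and therefore no send on $c$. Since $b<_\sigma a$, the word $x$ is pruned. ∎

### 4.3 Many Senders and One Receiver

With several senders, the scheduler cannot always tell which one should move. Its wrong guesses might accumulate over a long execution. To prevent this, it keeps a short *summary*: a run that has the same configuration as the real history. It then advances the thread that has done least in the summary.

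The point is that the summary followed by the real future is again an execution. Existential boundedness applies to that execution too.

Let $D$ be the maximum length of a $k$-bounded run that does not visit a configuration twice.

**Theorem 4.5.** *Let $P$ be an existentially $k$-bounded program with $n$ threads and single receivers, and let*

$$K=n(D+1)\le(4k+4)^{|P|}.$$

*There is a regular order $O$ such that the C-reduction given by $(\mathcal I_K,O)$ is $K$-bounded. Its independence relation has an LIA soundness proof.*

*Proof.* The estimate on $K$ follows from $n\le2^{|P|}$ and $D+1\le2^{|P|}(k+1)^{|P|}$.

*Summaries.* Call a run $v$ *compact* if no $k$-bounded run $u\le v$ visits a configuration twice. If $v$ is not compact, take such a $u$. By Lemma 3.2(2), $v\sim uu'$ for some $u'$. Deleting a cycle from $u$ gives a shorter run with the same configuration as $v$, and no thread gains a statement. Repeating this yields a compact run. Fix one such result and call it $\mathrm{cut}(v)$.

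Define the summary $\hat\sigma$ of a run $\sigma$ by

$$\hat\varepsilon=\varepsilon,\qquad \widehat{\sigma a}=\mathrm{cut}(\hat\sigma a).$$

It is compact and has the same configuration as $\sigma$.

*The order.* Call a summary *short* if it has at most $D+1$ statements of each thread. Suppose $\sigma$ is a run and the summaries of all its prefixes are short. Then $<_\sigma$ sorts statements by the number of statements their thread has in $\hat\sigma$, fewest first, with ties broken in a fixed way. For all other words, use a fixed order. There are finitely many short summaries, so $O$ is regular.

*The invariant.* We show by induction that every prefix of an unpruned execution has a short summary. This proves the bound, since no load after $\sigma$ exceeds $|\hat\sigma|\le K$.

Let $\sigma ax$ be an unpruned execution, and assume the claim for all prefixes of $\sigma$. Then $\sigma$ is $K$-bounded. The word $\hat\sigma ax$ is also an execution, so it is equivalent to a $k$-bounded execution $y$.

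Apply Lemma 3.2(3) to $\hat\sigma$, $ax$ and $y$. This gives a prefix $y'\le\hat\sigma$ of $y$ and a statement $b$, the first of its thread $j$ in $ax$. Since $\hat\sigma$ is compact, $y'$ visits no configuration twice. Therefore

$$\big|\hat\sigma|_j\big|=\big|y'|_j\big|\le|y'|\le D .$$

Also $\hat\sigma b$ is a run, so $\sigma b$ is a run. Lemma 4.2 gives $a\le_\sigma b$. The thread of $a$ thus has at most $D$ statements in $\hat\sigma$, and $\widehat{\sigma a}$ is short.

Lemma 4.1 gives the soundness proof. ∎

## 5 Limits of C-Reductions

The bounds in this section hold for all exploration orders and all sound independence relations, regular or not. The relations may even swap statements of one thread, provided the program is closed under them. Swaps preserve the number of occurrences of each statement. So, by Lemma 3.1, the least execution with any given statement counts belongs to the reduction.

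### 5.1 An Exponential Loss

A thread can count in binary by sending to itself. For a statement $a$ and $m\ge1$, take private channels $\mathit{zero}_j$ and $\mathit{one}_j$, for $0\le j<m$, and define

$$
\begin{aligned}
\mathit{inc}_j&={?}\mathit{one}_0\,{!}\mathit{zero}_0\cdots{?}\mathit{one}_{j-1}\,{!}\mathit{zero}_{j-1}\;{?}\mathit{zero}_j\,{!}\mathit{one}_j,\\
\mathrm{Rep}_m(a)&={!}\mathit{zero}_0\cdots{!}\mathit{zero}_{m-1}\;\big(a\,(\mathit{inc}_0+\dots+\mathit{inc}_{m-1})\big)^*\;a\;{?}\mathit{one}_0\cdots{?}\mathit{one}_{m-1}.
\end{aligned}
$$

The words $\mathit{inc}_j$ share prefixes, so this language has an automaton of size $O(m)$. The word $\mathit{inc}_j$ is feasible exactly when $j$ is the lowest zero bit. The exit is feasible exactly when all bits are one.

Starting from empty private channels, exactly one word of $\mathrm{Rep}_m(a)$ therefore avoids blocking on them. It contains $2^m$ occurrences of $a$, keeps the private loads at most $1$, and leaves them at $0$.

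**Theorem 5.1.** *$\mathsf{Merge}_M$ has single receivers and is existentially 1-bounded. Each of its C-reductions contains an execution that reaches load $M$. For $M=2^m$, the same holds for a three-thread program of size $O(m)$.*

*Proof.* Let $Z_i$ be the set of executions in which sender $i$ sends on $f$. All members of $Z_i$ have the same projections, so they are equivalent by Lemma 3.2(2). One of them is the 1-bounded schedule of Section 2.

Fix a C-reduction. It contains the least words $z_1$ of $Z_1$ and $z_2$ of $Z_2$. Until some sender finishes its block $({!}e)^M$, the same next statements are possible in both sets. Indeed, any such step can be completed in either set by finishing the senders and then the receiver. So $z_1$ and $z_2$ agree until some sender $j$ finishes its block.

Now consider $z_{3-j}$ just before ${!}f$. Both blocks are finished, and the receiver has taken at most $M$ of the $2M$ messages. The load of $e$ is at least $M$.

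For the last claim, replace each block $a^M$ by $\mathrm{Rep}_m(a)$. Each block is still a fixed word in every execution, so the argument is unchanged. ∎

For $\mathsf{Merge}_M$ we have $D\le4M+3$. Theorem 4.5 gives the bound $12M+12$, and Theorem 5.1 excludes every bound below $M$.

### 5.2 No Bound with Two Receivers

**Theorem 5.2.** *$\mathsf{Ticket}$ has single senders and is existentially 1-bounded. For every $N$, each of its C-reductions contains an execution that sends $N$ messages on $e$ before receiving any.*

*Proof.* Fix $N$. Let $Z_i$ be the set of executions that send $N$ messages on $e$ and in which worker $i$ receives $d$. They have the same projections. By Section 3.3, they are all equivalent to the 1-bounded execution

$${!}d\;{!}t\;{?}_it\;{?}_id\;({!}e\;{?}_ie)^N\;{!}t\;{?}_{3-i}t .$$

Fix a C-reduction. It contains the least words $z_1$ of $Z_1$ and $z_2$ of $Z_2$. After a proper prefix of the boss's word, the possible next statements are the same in both sets. They are the boss's next statement and, once the first ticket has been sent, ${?}_1t$ and ${?}_2t$. So $z_1$ and $z_2$ agree until the boss finishes or a worker takes the first ticket.

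If the boss finishes first, either word has the required form. Otherwise some worker $j$ takes the first ticket in both words. In $z_{3-j}$ the consumer then cannot start before the second ${!}t$, which follows all sends on $e$. ∎

The example can be put into the exact setting of [6], with no thread indices and no condition on the final loads.

**Corollary 5.3.** *For every $N$ there is a finite language $Y$ over statements $\mathrm{send}(c)$ and $\mathrm{recv}(c)$ that is existentially 1-bounded in the sense of [6], and all of whose C-reductions reach load $N$. Hence Theorem 6.1 of [6] and the conjecture following it are false as printed.*

*Proof.* Rename the words of $Z_1\cup Z_2$ as follows.

- Write ${!}e$ as $\mathrm{send}(e)$, and both ${?}_1e$ and ${?}_2e$ as $\mathrm{recv}(e)$.
- Replace ${!}d$, the first ${!}t$, the second ${!}t$, ${?}_1t$, ${?}_2t$, ${?}_1d$ and ${?}_2d$ by sends on seven fresh channels.

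Let $Y$ be the result. Every word of $Y$ is feasible from empty channels and uses each fresh channel at most once. The renaming is injective on prefixes, because ${?}_id$ precedes every ${?}_ie$.

Suppose two words of $Z_i$ differ by a swap, from $\sigma ab\tau$ to $\sigma ba\tau$. The renamed prefixes $\sigma ab$ and $\sigma ba$ differ by a swap and have the same continuations in $Y$. Both are feasible from empty channels, so they have the same semantics. The swap thus belongs, in both directions, to the largest sound relation under which $Y$ is closed. So $Y$ is existentially 1-bounded in the sense of [6].

The images of $Z_1$ and $Z_2$ have different statement counts. The least-word argument of Theorem 5.2 applies to them unchanged. Taking $N=2$ refutes both statements. ∎

The proof in [6] assumes that if two equivalent traces first differ at statements $a$ and $b$, then $b$ can be commuted directly to that position in the first trace. This holds for Mazurkiewicz equivalence but fails for contextual equivalence. In $\mathsf{Ticket}$, the later ${?}t$ cannot cross the second ${!}t$ until the earlier ${?}t$ has been moved out of the way.

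### 5.3 No Linear Safety Proof

Losing the bound can mean losing the safety proof. Following the increment and decrement example of [6], add integer variables $\mathit{sum}$ and $C$ to $\mathsf{Ticket}$. Let ${!}e$ also add $C$ to $\mathit{sum}$, and let ${?}e$ subtract it. With brackets denoting assume statements, define

$$X=[\text{channels empty}\wedge \mathit{sum}=0]\cdot\mathrm{Tr}(\mathsf{Ticket})\cdot[\text{channels empty}\wedge \mathit{sum}\ne0].$$

Every trace of $X$ is infeasible. The 1-bounded executions represent all executions, and finitely many LIA assertions prove them correct. These assertions record the loads, together with $\mathit{sum}=0$ or $\mathit{sum}=C$.

**Theorem 5.4.** *No C-reduction of $X$ is contained in $\mathcal L(\Pi)$ for a finite set $\Pi$ of LIA assertions.*

*Proof.* A relation under which $X$ is closed cannot move the two assume statements. If it is also sound, it takes executions enclosed by these statements to such executions. So the proof of Theorem 5.2 applies. For each $N$, the reduction contains an enclosed execution $\sigma\tau$ with all $N$ sends on $e$ in $\sigma$ and all $N$ receives on $e$ in $\tau$.

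Suppose $\mathcal L(\Pi)$ contains these traces. Let $\varphi$ be the assertion after $\sigma$ in an accepting path. At the loads reached by $\sigma$, it holds whenever $\mathit{sum}=NC$, since those states are reachable. It fails whenever $\mathit{sum}\ne NC$, since $\tau$ is feasible from those states.

The set $\Pi$ is finite, and the loads of $d$ and $t$ are at most $2$. So a single LIA formula $\psi$ satisfies

$$\psi(N,\mathit{sum},C)\iff \mathit{sum}=NC$$

for infinitely many $N$. By quantifier elimination, $\psi$ is a Boolean combination of congruences modulo some $q\ge1$ and inequalities $\alpha\,\mathit{sum}+\beta C+\gamma N+\delta\ge0$. Choose one of these $N$ such that $\alpha N+\beta\ne0$ in every inequality with $\alpha\ne0$. For large $C$, every atom has the same value at $\mathit{sum}=NC$ and at $\mathit{sum}=NC+q$. This is a contradiction. ∎

## 6 Limits of All Certified Reductions

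The examples above exploit the fact that a C-reduction cannot see the future. One might add lookahead, or simply keep all $k$-bounded executions. A verifier, however, must also establish that its reduction represents every execution. We show that this requirement alone forces an exponential loss with single receivers, and a total loss in general.

### 6.1 Certification Schemes

**Definition 6.1.** A *certification scheme* is a recursively enumerable set $\mathcal S$ of pairs $(P,K)$ such that $P$ is existentially $K$-bounded whenever $(P,K)\in\mathcal S$.

Consider any method that produces a set of $K$-bounded executions, with a mechanically checkable proof that it meets every equivalence class. Such a method defines a scheme. The reduction, the proof system and the running time are unrestricted.

**Theorem 6.2.** *There is a scheme that, for every existentially $k$-bounded program $P$, contains*

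- *$(P,k)$, if $P$ is point-to-point;*
- *$(P,K)$ for some $K\le(4k+4)^{|P|}$, if $P$ has single receivers or single senders.*

*Proof.* Enumerate all programs $P$, bounds $K$ and regular orders $O$. The words pruned by $(\mathcal I_K,O)$ form an effectively regular language, since an automaton can guess the factorization $\sigma a\rho b\upsilon$. A finite automaton can also detect the first time a run exceeds load $K$.

Whether some unpruned execution exceeds $K$ is therefore an instance of reachability in a vector addition system with states. That problem is decidable [10, 12]. If there is no such execution, output $(P,K)$ and $(P^r,K)$.

These outputs are correct. Each equivalence class of executions is closed under $\mathcal I_K$, so it has an unpruned member by Lemma 3.1. Theorems 4.3 and 4.5 and mirroring give the claimed pairs. ∎

So the failure on $\mathsf{Ticket}$ can be repaired by reducing the mirror program. The remaining losses cannot be repaired.

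**Theorem 6.3.** *Let $\mathcal S$ be any certification scheme.*

1. *There are existentially 1-bounded programs $P_1,P_2,\dots$ with single receivers, 35 threads and $|P_m|=O(m)$, such that $(P_m,K)\in\mathcal S$ implies $K\ge2^m$. The constant in $O(m)$ depends on $\mathcal S$.*
2. *The same holds with single senders in place of single receivers.*
3. *There is an existentially 1-bounded program $P_\infty$ with 13 threads such that $(P_\infty,K)\notin\mathcal S$ for every $K$.*

We first encode Post's correspondence problem as a question about scheduling threads with locks. We then implement the locks by channels, so that violating mutual exclusion is possible but requires a large load.

### 6.2 Scheduling with Locks

An instance of Post's correspondence problem (PCP) is a pair of nonerasing morphisms $g,h:\{1,\dots,r\}^*\to\{0,1\}^*$. A solution is a nonempty word $w$ with $g(w)=h(w)$. Solvability is undecidable [14] and semi-decidable, so the unsolvable instances are not recursively enumerable.

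Insert a separator $\#$ after each bit in the images of $g$ and $h$. Let $\beta$ be the injective morphism $\beta(s)=(0\#)^s1\#$. In the image of any word under $g$, $h$ or $\beta$, adjacent letters now differ.

A *test* is a tuple $\theta=(i,j,\varphi,\psi)$. It *holds* for nonempty words $(w_1,\dots,w_4)$ if $\varphi(w_i)$ is a subsequence of $\psi(w_j)$. We use six tests:

$$(1,2,\beta,\beta),\quad(2,3,\beta,\beta),\quad(3,4,\beta,\beta),\quad(4,1,\beta,\beta),\quad(1,3,g,h),\quad(2,4,h,g).$$

The first four all hold exactly when the four words are equal. All six hold exactly when that common word is a solution.

There are four *workers*. In test $\theta=(i,j,\varphi,\psi)$, worker $i$ is the *guard* and worker $j$ is the *runner*. Any two workers share exactly one test. Each test has an *entry lock* and three *letter locks*, named $0$, $1$ and $\#$. This gives 24 locks, each used by two workers.

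Worker $i$ chooses a nonempty word $w_i$, one index at a time, and acts as follows. It treats its three tests in a fixed order.

1. Acquire the entry lock of each test.
2. For each index $s$ of $w_i$, and each test $\theta$ with morphisms $\varphi,\psi$:
   - As guard, go through the letters of $\varphi(s)$. For each, acquire its letter lock, then release the lock of $\theta$ held before. The first lock released is the entry lock.
   - As runner, go through the letters of $\psi(s)$. For each, acquire and release its letter lock.
3. Send on $\mathit{done}_{\theta,i}$ for each test $\theta$. Then receive on $\mathit{go}_i$.
4. Release all locks still held.

There are also six *judges*, one per test, and a *referee*:

$$
\text{judge }\theta:\ \ {?}\mathit{done}_{\theta,i}\;{?}\mathit{done}_{\theta,j}\;{!}\mathit{ok}
\qquad\quad
\text{referee}:\ \ {?}\mathit{ok}\;{!}\mathit{go}_1\cdots{!}\mathit{go}_4\;({?}\mathit{ok})^5 .
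$$

All eleven threads are regular, and each channel has one receiver. A *schedule* for $(w_1,\dots,w_4)$ is an interleaving of the resulting eleven words that never receives from an empty channel. It is *exclusive* if no lock is ever held by two threads.

The idea is that no worker can finish until some runner has slipped past its guard.

**Lemma 6.4.** *Every tuple $(w_1,\dots,w_4)$ has a schedule. If some test fails, it has an exclusive 1-bounded schedule. If all tests hold, it has no exclusive schedule.*

*Proof.* For a schedule, run the workers through their sends in step 3. Then run the judges, the referee, and the rest of the workers.

*Suppose $\theta=(i,j,\varphi,\psi)$ fails.* Put $u=\varphi(w_i)$ and $v=\psi(w_j)$. Start only workers $i$ and $j$, which compete only for the locks of $\theta$. Run the guard until it has acquired $u_1$ and released the entry lock. Then run the runner until it finishes step 2 or is about to acquire $u_1$.

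In general, suppose the guard holds $u_p$ and the runner has been stopped at positions $q_1<\dots<q_p$ of $v$, carrying the letters $u_1,\dots,u_p$. Since $u$ is not a subsequence of $v$, we have $p<|u|$. The runner holds no letter lock of $\theta$, so the guard can acquire $u_{p+1}$ and release $u_p$. Since $u_{p+1}\ne u_p$, the runner passes position $q_p$. It continues to the next occurrence of $u_{p+1}$ or to the end of step 2. It must eventually reach the end, and then the guard can finish step 2 as well.

Let both workers send their $\mathit{done}$ messages. Run judge $\theta$, and run the referee through ${!}\mathit{go}_4$. Let workers $i$ and $j$ finish, and then run the other two workers one after the other. Finally alternate the remaining judges with the referee. This schedule is exclusive. The load of $\mathit{ok}$ never exceeds $1$, and every other channel carries only one message in total.

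*Suppose there is an exclusive schedule.* Consider its first ${!}\mathit{ok}$, sent by the judge of $\theta=(i,j,\varphi,\psi)$, and define $u,v$ as before. At that moment both workers have finished step 2 and neither has begun step 4.

The runner still holds the entry lock of $\theta$. So the guard released that lock before the runner acquired it. The guard therefore holds a letter lock of $\theta$ throughout the runner's step 2.

Let $p(q)$ be the position in $u$ of the guard's latest acquisition when the runner acquires position $q$ of $v$. Then $p$ is nondecreasing, $1\le p(q)\le|u|$, and $u_{p(q)}\ne v_q$ by exclusivity.

Suppose positions $q_1<\dots<q_{|u|}$ of $v$ spell $u$. Then $p(q_t)\ne t$ for every $t$. Since $p(q_1)\ge1$ and $p$ is nondecreasing, induction gives $p(q_t)>t$. For $t=|u|$ this is impossible. So $\theta$ fails. ∎

### 6.3 From Locks to Channels

With single receivers, we implement a lock by a repeating version of $\mathsf{Merge}_M$.

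**Lemma 6.5.** *From a PCP instance and $m\ge1$, one can compute a single-receiver program $P_m$ with 35 threads, of size $O(m)$ for a fixed instance. If the instance is unsolvable, $P_m$ is existentially 1-bounded. If it is solvable, $P_m$ is not existentially $(2^m-1)$-bounded.*

*Proof.* Let $M=2^m$. For each lock $\ell$, replace its acquisitions by $\mathrm{Rep}_m({!}e_\ell)$ and its releases by ${!}f_\ell$. Add a server thread

$$\big(\mathrm{Rep}_m({?}e_\ell)\;{?}f_\ell\big)^* .$$

This gives $11+24$ threads, single receivers and the stated size.

In an execution, the workers follow some tuple $(w_1,\dots,w_4)$. Since $f_\ell$ ends empty, its server performs one round per release of $\ell$. So the tuple determines all projections.

Suppose the instance is unsolvable. Then every tuple has an exclusive 1-bounded schedule by Lemma 6.4. Follow that schedule. Run the server in lockstep with each acquisition, and let it receive each release at once. By exclusivity, the server is at the start of a round whenever an acquisition begins. The resulting execution is 1-bounded. By Lemma 3.2(2), it is equivalent to every execution for that tuple.

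Suppose $w$ is a solution. The tuple $(w,w,w,w)$ has an execution: take any schedule and run the servers last. Consider any execution with these projections. Read it as a schedule, placing each acquisition at its last ${!}e_\ell$.

By Lemma 6.4, two workers hold some lock $\ell$ at some moment. If $R$ releases of $\ell$ have occurred by then, $R+2$ acquisitions are complete. So at least $(R+2)M$ messages have been sent on $e_\ell$. The server has received at most $(R+1)M$ of them. The load is at least $M$. ∎

With unrestricted sharing, a lock can be a channel holding one token. As in $\mathsf{Ticket}$, a second token arrives only after an arbitrarily long stream.

**Lemma 6.6.** *From a PCP instance, one can compute a program $P_\infty$ with 13 threads. If the instance is unsolvable, $P_\infty$ is existentially 1-bounded. If it is solvable, $P_\infty$ is not existentially $K$-bounded for any $K$.*

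*Proof.* Make each lock $\ell$ a channel, acquired by ${?}\ell$ and released by ${!}\ell$. Append ${!}\mathit{end}_i$ to worker $i$. Let ${!}\Lambda$ send one token on each lock channel in a fixed order, and let ${?}\Lambda$ receive one from each. Add two threads:

$$
\text{source}:\ \ {!}\Lambda\;({!}e)^*\;{!}\Lambda
\qquad\quad
\text{sink}:\ \ {?}\mathit{end}_1\cdots{?}\mathit{end}_4\;{?}\Lambda\;({?}e)^*\;{?}\Lambda .
$$

The projections of an execution are determined by a tuple and the number $N$ of messages on $e$.

We first check that executions with the same projections are equivalent. Moving a send left or a receive right across a statement of another thread preserves being a run. So every execution is equivalent to one that runs the entire source first and the entire sink last. Between them, each lock channel has two tokens and two users, each holding at most one token. No receive on a lock channel can block there. All other channels have one receiver. The proofs of Lemma 3.2(1) and (2) therefore apply to the middle parts, which proves the claim.

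Suppose the instance is unsolvable. For any tuple and any $N$, run the following in order:

1. the source's first ${!}\Lambda$;
2. an exclusive 1-bounded schedule, followed by the four ${!}\mathit{end}_i$;
3. the sink through its first ${?}\Lambda$;
4. $({!}e\,{?}e)^N\;{!}\Lambda\;{?}\Lambda$.

This execution is 1-bounded, so $P_\infty$ is existentially 1-bounded.

Suppose $w$ is a solution, and let $N\ge1$. There is an execution for $(w,w,w,w)$ and $N$: run the source, any schedule, the four ${!}\mathit{end}_i$, and the sink. Consider any execution with these projections.

If some ${?}e$ preceded the last ${!}e$, all workers would finish before the second ${!}\Lambda$ began. Each lock would have at most one token while they ran. This would give an exclusive schedule, contradicting Lemma 6.4. So the load of $e$ reaches $N$, and $N$ was arbitrary. ∎

*Proof of Theorem 6.3.* Let $E$ be the set of PCP instances for which $\mathcal S$ contains some pair $(P_m,K)$ with $K<2^m$. This set is recursively enumerable. By Lemma 6.5 and the soundness of $\mathcal S$, it contains only unsolvable instances. Since the unsolvable instances are not recursively enumerable, one of them lies outside $E$. Its programs $P_m$ prove (1).

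For (2), repeat the argument with the mirrors $P_m^r$. For (3), use Lemma 6.6 and the set of instances for which $\mathcal S$ contains $(P_\infty,K)$ for some $K$. ∎

## 7 Related Work

### Reductions for Verification

The definition of C-reductions and the conjecture studied here are due to Farzan and Vandikas [6]. Lemma 3.1 is the lexicographic argument underlying their soundness proofs. We know of no earlier resolution of the conjecture.

In [5] they observe that it is undecidable whether an arbitrary regular language contains a Mazurkiewicz reduction of a program. Enea, Farzan and Klumpp [4] study the complexity of checking reductions given by atomic blocks and rendezvous points. Section 6 concerns the particular reductions given by channel bounds. It shows that undecidability persists even when the bound may be greatly relaxed.

### Existential Boundedness

Genest, Kuske and Muscholl [7, 8] developed the theory of existentially bounded automata over point-to-point FIFO channels. Their undecidability results use message contents, which make that model Turing complete. Our programs are vector addition systems, so reachability is decidable for them.

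Existential $k$-boundedness is decidable in the message sequence chart frameworks of Bollig et al. [1] and Di Giusto et al. [3]. These include mailbox communication and, in [3], one-to-many communication. There is no conflict with Lemma 6.5. A chart fixes which send matches which receive, whereas reordering dataless messages on a shared channel can change the matching.

### Bounded Scheduling

For point-to-point channels, it is classical that blocking sends on full channels finds a bounded schedule when one exists. This idea appears in Parks's scheduler [13] and in the characterization of bounded charts by Lohrey and Muscholl [11]. Theorem 4.3 combines it with the finite soundness proof of Section 4.1. Darondeau et al. [2] study whether bounded online schedulers exist for tasks with point-to-point buffers.

With several senders, blocking at the existential bound fails, as $\mathsf{Merge}_M$ shows. The summary construction of Theorem 4.5 is, to our knowledge, new.

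## 8 Conclusion and Future Work

For finite-state threads with dataless messages, C-reductions keep the existential bound on point-to-point channels. With single receivers they can lose an exponential factor, and every certification scheme does too. With single senders they can fail completely, although mirroring recovers an exponential bound. Under unrestricted sharing, no certification scheme guarantees a finite bound. The results about schemes concern reorderings that preserve each thread's sequence of statements. They do not exclude safety proofs by other means.

Three questions remain. First, we do not know whether the factor $n$ in Theorem 4.5 is needed as the number of threads grows. Second, Theorem 6.2 makes it semi-decidable whether a single-receiver program is existentially $k$-bounded for some $k$, and we do not know whether this is decidable. Third, we do not know whether one can decide if a given program with unrestricted sharing has a bounded C-reduction.

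## References

[1] B. Bollig, C. Di Giusto, A. Finkel, L. Laversa, É. Lozes and A. Suresh. A unifying framework for deciding synchronizability. CONCUR 2021.

[2] P. Darondeau, B. Genest, P. S. Thiagarajan and S. Yang. Quasi-static scheduling of communicating tasks. *Information and Computation* 208(10), 2010.

[3] C. Di Giusto, D. Ferré, L. Laversa and É. Lozes. A partial order view of message-passing communication models. POPL 2023. arXiv:2210.13062.

[4] C. Enea, A. Farzan and D. Klumpp. On the complexity of checking soundness of natural reductions. arXiv:2605.13780, 2026.

[5] A. Farzan and A. Vandikas. Reductions for automated hypersafety verification. arXiv:1905.09242, 2019.

[6] A. Farzan and A. Vandikas. Reductions for safety proofs. POPL 2020. Numbering refers to the extended version, arXiv:1910.14619.

[7] B. Genest, D. Kuske and A. Muscholl. A Kleene theorem and model checking algorithms for existentially bounded communicating automata. *Information and Computation* 204(6), 2006.

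[8] B. Genest, D. Kuske and A. Muscholl. On communicating automata with bounded channels. *Fundamenta Informaticae* 80, 2007.

[9] R. M. Keller. A fundamental theorem of asynchronous parallel computation. In *Parallel Processing*, LNCS 24, 1975.

[10] S. R. Kosaraju. Decidability of reachability in vector addition systems. STOC 1982.

[11] M. Lohrey and A. Muscholl. Bounded MSC communication. *Information and Computation* 189(2), 2004.

[12] E. W. Mayr. An algorithm for the general Petri net reachability problem. STOC 1981.

[13] T. M. Parks. *Bounded Scheduling of Process Networks*. PhD thesis, University of California, Berkeley, 1995.

[14] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society* 52, 1946.
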